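# Sequential Designs for Multiscale Testing of Qualitative Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_i=f(X_i)+\epsilon_i$ for $1\le i\le n$, with standard Gaussian errors and design points $X_i\in[0,1]$ that may depend on earlier observations. We test whether $f$ is zero, nonpositive, non-increasing or concave, against Hölder alternatives separated in supremum norm. The separation rates of Dümbgen and Spokoiny's multiscale tests involve a factor $\log n$. We show that if the Hölder exponent ranges over a nondegenerate compact subinterval of $]k,k+1]$, for any integer $k\ge0$, then sequential design reduces this factor to $\log\log n$ and no further. More precisely, if the least favourable bump has energy $2\gamma\log\log n$, the minimax power at level $\alpha$ tends to $\alpha+(1-\alpha)\min(\gamma,1)$ for all four hypotheses. With known smoothness no logarithm is needed, so adaptation has a price.

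**Keywords and phrases.** adaptivity, concavity, exact constant, iterated logarithm, lower bound, monotonicity, sequential design.

**AMS subject classification.** 62G10; Secondary: 62L05, 62G20.

## 1 Introduction

A regression function may violate a qualitative assumption on a short interval whose position and length are both unknown. The multiscale tests of Dümbgen and Spokoiny (2001) inspect all such intervals. In the cases they treat, the unknown position costs a factor $\log n$ in sample size, and the unknown length costs nothing further. Their lower bounds concern observations which are spread evenly in advance. An experimenter, however, can often return to places that look suspicious. We determine how much this gains.

Consider the model
$$Y_i=f(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
with a Borel function $f$ on $I:=[0,1]$ and independent standard Gaussian errors. A *procedure* chooses each $X_i\in I$ as a measurable function of $Y_1,\dots,Y_{i-1}$ and an independent randomization. It ends with a test $\phi\in[0,1]$. The null hypothesis $\mathcal H_o$ is one of
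$$\{0\},\quad \mathcal H_{\le0}:=\{f\le0\},\quad \mathcal H_\downarrow:=\{f\text{ non-increasing}\},\quad \mathcal H_{\rm conc}:=\{f\text{ concave}\}.$$
A procedure has level $\alpha\in\,]0,1[$ if $\mathbb E_f\phi\le\alpha$ for every $f\in\mathcal H_o$, smooth or not.

For non-sequential observations, Ingster (1993) found the rate $(\log n/n)^{\beta/(2\beta+1)}$ for testing $\{0\}$ in supremum norm against alternatives with Hölder exponent $\beta$. Lepski and Tsybakov (2000) found the exact constant. Dümbgen and Spokoiny (2001) attained this constant without knowing the Hölder constant, and the rate without knowing $\beta$. They also obtained exact constants for $\mathcal H_{\le0}$ and $\mathcal H_\downarrow$ when $\beta=1$. Baraud et al. (2005) treat all three qualitative hypotheses for $\beta\le1$. Extensions to densities, ranks and several dimensions are due to Dümbgen and Walther (2008), Rohde (2008) and Datta and Sen (2021).

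The closest work on sequential designs is that of Haupt et al. (2011) and Castro (2014). They show that adaptive sensing removes the logarithm of the dimension from the detection of sparse vectors, a problem with only one scale. Bull (2013) and Simchowitz et al. (2018) study sequential designs for estimating regression functions. Bartlett et al. (2019) adapt to unknown smoothness in noisy optimization, up to logarithmic factors. Iterated logarithms are known as the price of an unknown effect size in sequential testing (Farrell 1964) and of unknown smoothness in $L_2$-testing (Spokoiny 1996). We know of no earlier determination of the adaptive rate or constant in the present problem.

Section 2 gives the limiting minimax power over all sequential designs when $\beta$ ranges over an interval, and compares it with the case of known smoothness. Section 3 constructs an optimal procedure. Section 4 treats unimodality and discusses the scope of the results. The proofs are in Section 5.

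## 2 The limiting minimax power

We write $\langle f,g\rangle$ and $\|f\|_2$ for the inner product and norm of $L^2(\mathbf R)$, and $\|f\|_J:=\sup_J|f|$. The distance to the null hypothesis is
$$\Delta(g):=\inf_{f\in\mathcal H_o}\|g-f\|_I .$$
For an integer $k\ge0$ and $k<\beta\le k+1$, the class $\mathcal F(\beta,L)$ consists of all $k$ times differentiable functions on the line with $|g^{(k)}(x)-g^{(k)}(y)|\le L|x-y|^{\beta-k}$. Lower derivatives are not restricted.

Let $\psi_\beta$ minimize $\|\psi\|_2$ over all $\psi\in\mathcal F(\beta,1)$ with $\psi(0)\ge1$. We use the known facts that $\psi_\beta$ exists, has compact support and satisfies $\psi_\beta(0)=1$; see Donoho (1994), Leonov (1997) and Dümbgen and Spokoiny (2001, Section 2).

With $h=(\delta/L)^{1/\beta}$, the bump $\delta\psi_\beta(\cdot/h)$ has the smallest $L^2$-norm among functions of height $\delta$ in $\mathcal F(\beta,L)$. We call
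$$\mathcal E=n\delta^2h\|\psi_\beta\|_2^2 \tag{2.1}$$
its *energy*. Solving for $\delta$ gives
$$\delta_n(\mathcal E,\beta,L):=\Big(\frac{L^{1/\beta}\,\mathcal E}{n\|\psi_\beta\|_2^2}\Big)^{\beta/(2\beta+1)} .$$
Dümbgen and Spokoiny's critical distance corresponds to $\mathcal E=2\log(n)/(2\beta+1)$. For a set $\Theta$ of smoothness parameters, the alternative is
$$\mathcal G_n(\mathcal E,\Theta):=\bigcup_{(\beta,L)\in\Theta}\big\{g\in\mathcal F(\beta,L):\Delta(g)\ge\delta_n(\mathcal E,\beta,L)\big\}.$$

**Theorem 2.1** *Let $\mathcal H_o$ be any of the four hypotheses, let $\gamma>0$, and put $\mathcal E_n:=2\gamma\log\log n$.*

**(a)** *Let $B\subset\,]0,\infty[$ be a nondegenerate interval and $L>0$. Any procedures with $\mathbb E_0\phi_n\le\alpha$ satisfy*
$$\limsup_{n\to\infty}\ \inf_{g\in\mathcal G_n(\mathcal E_n,B\times\{L\})}\mathbb E_g\phi_n\ \le\ \alpha+(1-\alpha)\min(\gamma,1).$$

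**(b)** *There are procedures, depending only on $\mathcal H_o$, $\alpha$, $\min(\gamma,1)$ and $n$, which have level $\alpha$ for every $n$ and satisfy*
$$\liminf_{n\to\infty}\ \inf_{g\in\mathcal G_n(\mathcal E_n,\Theta)}\mathbb E_g\phi_n\ \ge\ \alpha+(1-\alpha)\min(\gamma,1)$$
*for every integer $k\ge0$ and every compact set $\Theta\subset\,]k,k+1]\times\,]0,\infty[$.*

**Remarks.** For $\gamma=1$, one sequence of procedures has power tending to one for all $\beta$ and $L$. At $\beta=1$, for instance, the critical distance $(L\log(n)/n)^{1/3}$ of the equispaced design becomes $(3L\log\log(n)/n)^{1/3}$.

With an equispaced design, the limiting power jumps from $\alpha$ to one at the critical energy. Here it grows linearly. Part (a) says that for $\gamma<1$ nothing is asymptotically better than examining a fraction $\gamma$ of the interval thoroughly.

**Adaptivity.** The iterated logarithm is caused by the unknown exponent. Let $\Pi_n(\mathcal E,\Theta)$ be the supremum, over all procedures of level $\alpha$, of the minimal power on $\mathcal G_n(\mathcal E,\Theta)$.

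**Theorem 2.2** *For each of the four hypotheses and a single pair $\Theta=\{(\beta,L)\}$,*
$$\textbf{(a)}\ \ \lim_{\mathcal E\downarrow0}\limsup_{n\to\infty}\Pi_n(\mathcal E,\Theta)=\alpha,\qquad \textbf{(b)}\ \ \lim_{\mathcal E\uparrow\infty}\liminf_{n\to\infty}\Pi_n(\mathcal E,\Theta)=1 .$$

Thus the rate for known smoothness is $n^{-\beta/(2\beta+1)}$. Under sequential design, the unknown position of a violation no longer costs a logarithmic factor, whereas its unknown length does.

## 3 A sequential multiscale procedure

The procedure computes pilot estimates at many bandwidths and revisits places where they contradict $\mathcal H_o$. It then checks one such contradiction with fresh data. Only this last step is needed for the level.

### 3.1 Kernels and local estimators

Fix $\beta_0\in\,]k,k+1]$ and $\omega\in\,]0,1[$. Define
$$K:=\psi_{\beta_0}\Big/\!\int\psi_{\beta_0},\qquad v(\beta):=\|K\|_2\|\psi_\beta\|_2,\qquad b(\beta):=1-(1-\omega)v(\beta).$$

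**Lemma 3.1** *The kernel $K$ is well defined, and $\int x^jK(x)\,dx=0$ for $1\le j\le k$. The map $\beta\mapsto\|\psi_\beta\|_2$ is continuous on $]k,k+1]$. There is a compact neighbourhood $V$ of $\beta_0$ in $]k,k+1]$ with the following properties.*

**(a)** *Some smooth, compactly supported function $\chi$ with $\chi(0)=1$ satisfies $\chi\in\mathcal F(\beta,1)$ and $\|\chi\|_2^2\le(1+\omega)\|\psi_\beta\|_2^2$ for all $\beta\in V$.*

**(b)** *For some $\zeta>0$, we have $|\langle K,g\rangle-g(0)|\le b(\beta)-\zeta$ for all $\beta\in V$ and $g\in\mathcal F(\beta,1)$.*

**Pilot estimates.** Let $K$ be supported in $[-R,R]$. Let $C$ be an interval with midpoint $t$ and length at most $\eta h$. Suppose that there is one observation $Y_i$ at each point $t+hz_i$ of $N^{-1}\mathbf Z\cap[t-Rh,t+Rh]$. Let $\widehat P$ be the least squares polynomial of degree at most $k$ for the pairs $(z_i,Y_i)$. The pilot estimate on $C$ is
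$$\widehat g_C(t+hz):=\widehat P(z)+\frac1{Nh}\sum_iK(z_i)\big(Y_i-\widehat P(z_i)\big).$$

**Lemma 3.2** *Let $\eta$ be sufficiently small and $Nh$ sufficiently large. If the regression function $g$ lies in $\mathcal F(\beta,L)$ with $\beta\in V$, then*
$$\|\widehat g_C-g\|_C\le b(\beta)Lh^\beta+\|K\|_2(Nh)^{-1/2}\xi_C,$$
*where $\mathbb P\{\xi_C>(1+\omega)x\}\le(k+2)e^{-x^2/2}$ for all $x\ge0$.*

**Visits.** Fix $k+1$ distinct nodes in $C$, at the same relative positions for all intervals. Let $\Lambda$ be the norm of polynomial interpolation at these nodes with respect to $\|\cdot\|_C$. A *visit* to $C$ takes a prescribed number of new observations at each node. Once $C$ has been visited, $\widehat g_C$ is replaced by the polynomial interpolating the node means from all visits so far. By Taylor's formula,
$$\|\widehat g_C-g\|_C\le(1+\Lambda)\eta^\beta Lh^\beta+W_{C,\nu} \tag{3.1}$$
after $\nu\ge1$ visits. Here $W_{C,\nu}$ is $\Lambda$ times the largest absolute mean of the errors at a node.

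### 3.2 Local evidence against the hypothesis

A violation of monotonicity or concavity may involve points which are far apart. The next lemma reduces it to nearby points, provided that the function is known accurately at the *anchors* $0,1/p,\dots,1$. We call the intervals $[(i-1)/p,i/p]$ *blocks*.

**Lemma 3.3** *Let $p\ge4$ and $0<\epsilon<1$, and let $g$ be continuous with $\Delta(g)\ge\delta>0$. There is a set $S_*$ of one, two or three rational points, contained in four consecutive blocks, such that no $f\in\mathcal H_o$ satisfies both*
$$|f-g|\le(1-\epsilon)\delta\ \text{ on }S_*\qquad\text{and}\qquad|f-g|\le\epsilon\delta/(24p)\ \text{ at the anchors}.$$

### 3.3 Search and verification

Let $0<\gamma\le1$, and let $\Theta$ be a finite union of compact sets as in Theorem 2.1 (b). We choose constants in the following order.

- Take integers with $4\le a<\gamma p$, and $\kappa\in\,]1,2[$ with $\kappa a<\gamma p$.
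- Take $\theta\in\,]1/\kappa,1[$ and $\omega>0$ such that
$$(1+4\omega)(\theta\kappa)^{-1/2}\le1-2\omega. \tag{3.2}$$
- Cover the exponents in $\Theta$ by finitely many sets $V$ from Lemma 3.1, each with its own kernel $K$. For each kernel, take $\eta$ as in Lemma 3.2 and so small that
$$(1+\Lambda)\eta^\beta\le\min\{b(\beta),v(\beta)/2\}\quad\text{for }\beta\in V. \tag{3.3}$$
- Take $c>0$ with $2c<1/(2\beta+1)<1-2c$ on $\Theta$, and a large constant $A$.

The bandwidths $h$ are the powers of $\theta$ in $[n^{c-1},n^{-c}]$. Put
$$N:=\lceil\kappa n/\gamma\rceil,\quad u:=(2\log\log n)^{1/2},\quad r_h:=u\|K\|_2(Nh)^{-1/2},\quad\tau:=n^{-1/2}\log n .$$
Note that $\tau=o(\min_hr_h)$.

**Step 1: first sample.** Let $T$ be the union of $a$ cyclically consecutive blocks, starting at a uniformly chosen block. Take one observation at each point of $N^{-1}\mathbf Z\cap T$. Take $\lceil n/\log n\rceil$ observations at each anchor $x$, and call their mean $\bar Y(x)$.

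Steps 2–4 are carried out separately for each kernel.

**Step 2: cells.** For each $h$, partition $I$ into $\lceil1/(\eta h)\rceil$ equal *cells* and retain those meeting $T$. A visit to such a cell takes $\lceil A/r_h^2\rceil$ observations per node. It therefore costs $m_h=O(nh/u^2)$ observations. A cell with $[t-Rh,t+Rh]\subset T$ starts with its pilot estimate. Each of the remaining $O(1)$ cells per bandwidth starts with a visit. Let $\widehat g_h$ be the function composed of the current cell estimates.

**Step 3: search.** A set $S\subset T$ of one, two or three rational points is a *witness at bandwidth $h$* if no $f\in\mathcal H_o$ satisfies both
$$|f-\widehat g_h|\le(1+3\omega)r_h\ \text{ on }S\qquad\text{and}\qquad|f-\bar Y|\le3\tau\ \text{ at the anchors}. \tag{3.4}$$
In each round, find the *smallest* bandwidth which has a witness, and take its first witness in a fixed enumeration. Visit each cell of that bandwidth which meets the witness.

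If there is no witness, give up on this kernel. Otherwise continue until the rounds have used at least $n':=c'n$ observations. The constant $c'>0$ is chosen so that $\kappa a/(\gamma p)$ plus $c'$ times the number of kernels is less than one.

**Step 4: verification.** Select one round at random, with probability proportional to its cost, and let $S$ be its witness. Take $\lceil n/\log n\rceil$ new observations at each point of $S$ and at each anchor. Reject if no $f\in\mathcal H_o$ lies within $\tau$ of all the new means.

The procedure rejects if Step 4 rejects for some kernel. Let $\pi$ be the maximum over the kernels of
$$(k+1)\sum_{\nu\ge1}\exp\big(-\nu A\omega^2/(2\Lambda^2)\big).$$
Then $\pi\to0$ as $A\to\infty$.

**Proposition 3.4** *For large $n$ this procedure uses at most $n$ observations. Its rejection probability is $O(n^{-1/2})$, uniformly on $\mathcal H_o$. Its power is at least $(1-6\pi)(a-3)/p-o(1)$, uniformly on $\mathcal G_n(2\gamma\log\log n,\Theta)$.*

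**Remarks.** There are $O(\log n)$ bandwidths, so a fraction $1/\log n$ of false alarms at each of them is affordable. This explains the threshold $u$. Giving priority to small bandwidths keeps the search away from oversmoothed estimates.

Refining all members of a small witness set is an idea from computation with uncertain data (Bruce et al. 2005). Selecting a past round at random is a standard device for bandits (Bubeck et al. 2011). Restriction to a random part of the domain also occurs in Castro (2014).

## 4 Modifications and further remarks

**Unimodality.** Let $\mathcal H_o$ consist of all $f$ with $f(s)\ge\min\{f(r),f(t)\}$ for $r<s<t$. The critical energy is again $2\log\log n$: Theorem 2.1 (a) holds for all $\gamma$, and for each $\gamma>1$ the conclusion of part (b) holds with procedures depending on $\gamma$.

Indeed, the alternatives in Section 5.2 take the values $\delta,-\delta,\delta$ in this order, so that proof is unchanged. For the upper bound, take $T=I$ and $1<\kappa<\min(\gamma,2)$. Then $S_*$ need not consist of nearby points. The function $s\mapsto\min\{\max_{[0,s]}g,\max_{[s,1]}g\}$ is a unimodal majorant of $g$, whence
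$$2\Delta(g)\le\sup_{r<s<t}\big(\min\{g(r),g(t)\}-g(s)\big)^+ .$$
Three rational points which nearly attain this supremum serve as $S_*$. The rest of Section 5.3 applies unchanged.

**Higher smoothness.** For $\mathcal H_{\le0}$ and $\beta>2$, the gain over non-sequential designs is a power of $n$. The function $g(x)=\delta-(x-t)^2$ with $t\in I$ lies in $\mathcal F(\beta,L)$ and has $\Delta(g)=\delta$. For a design that does not depend on the responses, the Kullback–Leibler divergence between $g$ and $\min(g,0)$, averaged over $t$, is at most $n\delta^{5/2}$. Such designs therefore have asymptotically trivial minimax power when $\delta=o(n^{-2/5})$.

**Scope.** The results are asymptotic and assume Gaussian errors with known variance. We make no claim about computational cost or about designs with a bounded number of stages. Separation in terms of derivatives, which Dümbgen and Spokoiny also consider, is not treated here.

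## 5 Proofs

We repeatedly use the bound $\mathbb P\{|Z|>x\}\le e^{-x^2/2}$ for a standard Gaussian variable $Z$.

### 5.1 Kernels and local evidence

**Proof of Lemma 3.1.** Write $\psi=\psi_{\beta_0}$, with support in $[-R,R]$. We first note that
$$\langle g,\psi\rangle\ge\|\psi\|_2^2\quad\text{for all }g\in\mathcal F(\beta_0,1)\text{ with }g(0)\ge1. \tag{5.1}$$
For $g\in L^2$ this characterizes the point of minimal norm in a convex set. In general, take $0<s<1$ and continue $sg+1-s$ beyond $[-R,R]$ with constant $k$-th derivative on either side. Multiply by $\vartheta(x/t)$, where $0\le\vartheta\le1$ is smooth, compactly supported and equal to one near zero. By Leibniz' rule, the product has Hölder constant at most $s+O(t^{k-\beta_0})$. So (5.1) applies to it for large $t$, and we let $s\uparrow1$.

Taking $g=1$ in (5.1) gives $\int\psi\ge\|\psi\|_2^2>0$. Taking $g=1+\lambda x^j$ with arbitrary real $\lambda$ shows that the moments of orders $1,\dots,k$ vanish. Put
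$$b_o(\beta):=\sup\big\{|\langle K,g\rangle-g(0)|:g\in\mathcal F(\beta,1)\big\}.$$
Applying (5.1) to $1\pm(g-g(0))$ gives $b_o(\beta_0)\le1-\|\psi\|_2^2/\int\psi=1-v(\beta_0)$.

In the definition of $b_o$ we may assume that the Taylor polynomial of order $k$ of $g$ at zero vanishes. By the Arzelà–Ascoli theorem, any sequence of such functions with exponents tending to $\beta_0$ in $]k,k+1]$ has a subsequence converging locally uniformly to an element of $\mathcal F(\beta_0,1)$. Hence
$$\limsup_{\beta\to\beta_0}b_o(\beta)\le1-v(\beta_0). \tag{5.2}$$
Since $v(\beta)\ge\langle K,\psi_\beta\rangle\ge1-b_o(\beta)$, the norm $\|\psi_\beta\|_2$ is lower semicontinuous at $\beta_0$.

Next let $\widetilde\psi$ be a mollification of $\psi$, and put $\chi(x):=\widetilde\psi(x/s)/\widetilde\psi(0)$ with $s>1$. Choose $s$ close to one and then the mollifier narrow. Then $\|\chi\|_2$ is arbitrarily close to $\|\psi\|_2$, and the $\beta_0$-Hölder constant of $\chi$ is less than one. The $\beta$-Hölder constant of $\chi$ is a finite convex function of $\beta\in[k,k+1]$, hence upper semicontinuous. Thus $\chi\in\mathcal F(\beta,1)$ for $\beta$ near $\beta_0$. This proves the continuity of $\|\psi_\beta\|_2$ and part (a). Part (b) follows from (5.2), with $\zeta=\omega v(\beta_0)/2$. □

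**Proof of Lemma 3.2.** The estimator is linear and reproduces polynomials of degree at most $k$. So we may assume that the Taylor polynomial of $g$ at $t$ vanishes. The functions $\rho(z):=g(t+hz)/(Lh^\beta)$ then form a bounded equicontinuous family on $[-R,R]$ with $\rho(0)=0$.

Let $w_i:=K(z_i)/(Nh)$, and let $o(1)$ refer to $\eta\to0$ and $Nh\to\infty$. Uniformly in $\rho$ and $|z|\le\eta$,
$$\sum_iw_i\rho(z_i)-\rho(z)=\langle K,\rho\rangle+o(1),\qquad Nh\sum_iw_i^2=\|K\|_2^2+o(1).$$
By the moment conditions, $z^j-\sum_iw_iz_i^j=o(1)$ for $0\le j\le k$. Thus $\widehat P(z)-\sum_iw_i\widehat P(z_i)$ is bounded by $o(1)$ times the largest absolute coefficient of $\widehat P$.

The normalized Gram matrix of the least squares problem has a nonsingular limit. The $k+1$ coefficients are therefore Gaussian with means $O(Lh^\beta)$ and standard deviations $O((Nh)^{-1/2})$. By Lemma 3.1 (b), the total bias is at most $(b(\beta)-\zeta+o(1))Lh^\beta$. The stochastic error is at most $(1+o(1))\|K\|_2(Nh)^{-1/2}$ times the largest absolute value of $k+2$ standard Gaussian variables. □

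**Proof of Lemma 3.3.** Write $[x]$ for the unit mass at $x$. For the four hypotheses, consider respectively the signed measures
$$\pm[s],\qquad[s],\qquad\tfrac12\big([t]-[s]\big),\qquad\tfrac12\big(\lambda[r]-[s]+(1-\lambda)[t]\big),$$
where $r<s<t$ and $s=\lambda r+(1-\lambda)t$. Each such $\mu$ has total variation one and satisfies $\int f\,d\mu\le0$ on $\mathcal H_o$.

Moreover $\Delta(g)\le d:=\sup_\mu(\int g\,d\mu)^+$. This is clear in the first two cases. In the other two, the least non-increasing or concave majorant of $g$, lowered by $d$, is within $d$ of $g$. So we can choose $\mu$ with rational atoms and $\int g\,d\mu>(1-\epsilon/2)\delta$.

Cut between two neighbouring atoms whenever at least two anchors lie strictly between them. This gives at most three groups of atoms, each contained in four consecutive blocks. Let $\mu_l$ be the restrictions of $\mu$ to the groups. We claim that there are signed measures $\sigma_l$ on the anchors, of total variation at most $4p$, such that
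$$\sum_l\sigma_l=0\qquad\text{and}\qquad\int f\,d(\mu_l+\sigma_l)\le0\ \text{ for all }f\in\mathcal H_o .$$
If there is no cut, take $\sigma_1=0$. For $\mathcal H_\downarrow$ with a cut, take $\sigma_1=-\sigma_2=[x]/2$ for an anchor $x$ between the atoms.

For $\mathcal H_{\rm conc}$ we have $\mu=G''$, where $G\ge0$ is a tent function on $[r,t]$ whose height and absolute slopes are at most $1/2$. At each cut choose neighbouring anchors $x<x'$ strictly between the two atoms. On $[x,x']$,
$$G(y)=pG(x)(x'-y)+pG(x')(y-x).$$
Assign the first summand to the group on the left and the second to the group on the right. This splits $G$ into continuous, nonnegative, piecewise linear functions $G_l$ with $G_l''=\mu_l+\sigma_l$. Each $\sigma_l$ has at most four atoms, of size at most $p$. Each $G_l$ is a nonnegative combination of tent functions supported in $I$, so $\int f\,d(\mu_l+\sigma_l)\le0$ for concave $f$. This proves the claim.

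If no group could serve as $S_*$, there would be functions $f_l\in\mathcal H_o$ such that
$$\int g\,d\mu\le\sum_l\int(g-f_l)\,d(\mu_l+\sigma_l)\le(1-\epsilon)\delta+12p\cdot\frac{\epsilon\delta}{24p}=(1-\epsilon/2)\delta .$$
This contradicts the choice of $\mu$. □

### 5.2 Lower bounds

The proof combines Ingster's (1993) averaging of likelihood ratios with a Calderón–Zygmund decomposition of the design. A design can be dense only on a limited part of $I$. Outside this part, it can concentrate on only a few cells per scale, on average over the scales.

**Proof of Theorem 2.1 (a).** We may assume $\gamma<1$. Fix $\lambda\in\,]1,1/\gamma[$, and choose $\omega>0$ so small that
$$\gamma':=\lambda\gamma(1+\omega)^2\quad\text{satisfies}\quad(1+2\omega)\gamma'<1 .$$
Lemma 3.1 (a) provides a nondegenerate compact interval $V\subset B\,\cap\,]k,k+1]$, for some $k$, and a function $\chi$. Let $\chi$ be supported in $]-R,R[$. Choose $D$ so large that the upper Riemann sum of $\chi^2$ over $D$ equal parts of $[-R,R]$ is at most $(1+\omega)\|\chi\|_2^2$.

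*The alternatives.* Let $M:=\lceil(\log n)^3\rceil$. We define nested partitions into half-open intervals. The only *window* of generation zero is $[0,1[$. Every window of generation $j$ is split into $5M$ equal *cells* of generation $j$. Every such cell is split into $D$ equal windows of generation $j+1$. Let $2Rh_j$ be the length of a cell of generation $j$.

By (2.1), the bandwidth belonging to energy $\mathcal E_n$ is
$$h_n(\beta)=\big(\mathcal E_n/(nL^2\|\psi_\beta\|_2^2)\big)^{1/(2\beta+1)} .$$
It is continuous on $V$, and the range of its logarithm has length of order $\log n$. On the other hand, $\log(h_j/h_{j+1})=O(\log\log n)$. Let $\mathcal J$ be the set of generations $j$ such that $h_j=h_n(\beta_j)$ for some $\beta_j\in V$. Then
$$\#\mathcal J\ge\text{const}\cdot\log n/\log\log n . \tag{5.3}$$

For a cell $C$ of generation $j\in\mathcal J$ with midpoint $t$, put
$$g_C(x):=\delta_j\,\chi\big((x-t)/h_j\big),\qquad\delta_j:=Lh_j^{\beta_j}=\delta_n(\mathcal E_n,\beta_j,L).$$
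Then $g_C\in\mathcal F(\beta_j,L)$ and $n\|g_C\|_2^2\le(1+\omega)\mathcal E_n$.

Choose $j\in\mathcal J$ uniformly, and then a window $Q$ of generation $j$ uniformly. Choose cells $C_1,C_2,C_3$ independently and uniformly from the first, third and last fifth of $Q$. Set
$$g:=g_{C_1}-g_{C_2}+g_{C_3}.$$
This function takes the values $\delta_j,-\delta_j,\delta_j$ in this order. Hence $\Delta(g)\ge\delta_j$ for each of the four hypotheses.

If $x$ and $y$ lie in different cells among $C_1,C_2,C_3$, then $|x-y|\ge2RMh_j$. For large $n$ it follows that
$$|g^{(k)}(x)-g^{(k)}(y)|\le2Lh_j^{\beta_j-k}\|\chi^{(k)}\|_{\mathbf R}\le L|x-y|^{\beta_j-k}.$$
All other pairs $x,y$ involve at most one bump. Thus $g\in\mathcal G_n(\mathcal E_n,B\times\{L\})$.

*Two bounds valid for every realized design.* Call a window $Q$ *heavy* if it contains more than $\lambda n|Q|$ of the points $X_1,\dots,X_n$, counted with multiplicity. Call it *free* if neither it nor any window containing it is heavy. The maximal heavy windows are disjoint, so their total length is at most $1/\lambda$. In each generation, therefore,
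$$\sum_{Q\text{ free}}|Q|\ge1-1/\lambda. \tag{5.4}$$

Put $E:=2\gamma'\log\log n$, and call a cell $C$ *overloaded* if $\sum_{i\le n}g_C(X_i)^2>E$. If none of the $D$ next-generation windows in $C$ is heavy, then this sum is at most $\lambda(1+\omega)n\|g_C\|_2^2\le E$. So an overloaded cell contains a heavy window of the next generation.

If the parent window of $C$ is free, this heavy window is maximal. It has length $|C|/D$ and determines $C$. Summing over *all* generations in $\mathcal J$, we obtain
$$\sum_{C\text{ overloaded, with free parent}}|C|\le D . \tag{5.5}$$

*Likelihood ratios.* Fix $Q$. For a cell $C$ in one of its three chosen fifths, let $s_C=\pm1$ be the sign with which $g_C$ enters $g$. Define
$$y_{C,i}:=s_C\,g_C(X_i)\,1\Big\{\sum_{l\le i}g_C(X_l)^2\le E\Big\},\qquad Z_C:=\exp\sum_{i\le n}\big(y_{C,i}Y_i-y_{C,i}^2/2\big).$$
The variable $y_{C,i}$ is determined before $Y_i$ is observed. Moreover $\sum_iy_{C,i}^2\le E$, and $y_{C,i}y_{C',i}=0$ for different cells of $Q$. Successive conditioning gives, for $C\ne C'$ and $s>0$,
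$$\mathbb E_0Z_C=1,\qquad\mathbb E_0Z_CZ_{C'}=1,\qquad\mathbb E_0Z_C^{1+s}\le e^{s(1+s)E/2}.$$

For $r=1,2,3$, let $\bar Z_r$ be the average of $Z_C$ over the $M$ possible cells $C_r$. Put $z:=e^{(1+2\omega)E/2}$. Then
$$\mathbb E_0(\bar Z_r-1)^2\le e^E/M\to0,\qquad\mathbb E_0Z_C1\{Z_C>z\}\le z^{-\omega}\,\mathbb E_0Z_C^{1+\omega}\le e^{-\omega^2E/2}\to0. \tag{5.6}$$

For any procedure,
$$\frac{d\mathbb P_g}{d\mathbb P_0}=\exp\sum_{i\le n}\big(g(X_i)Y_i-g(X_i)^2/2\big).$$
This equals $Z_{C_1}Z_{C_2}Z_{C_3}$ if none of the three cells is overloaded. Let $U_r$ be the average of $Z_C1\{C\text{ not overloaded}\}$ over the possible cells $C_r$. Given $Q$, the average of $\mathbb E_g(1-\phi_n)$ is then at least
$$\mathbb E_0\big[(1-\phi_n)U_1U_2U_3\big]\ \ge\ \mathbb E_0\Big[(1-\phi_n)1\{Q\text{ free}\}\Big(1-\sum_r(1-U_r)^+\Big)\Big].$$
With $C$ running over the possible cells $C_r$, we have
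$$(1-U_r)^+\le|1-\bar Z_r|+\frac1M\sum_CZ_C1\{Z_C>z\}+\frac zM\,\#\{C:C\text{ overloaded}\}.$$
The first two terms have expectation $o(1)$ by (5.6), uniformly in $Q$. In the third, $1/M=5|C|/|Q|$.

Now average over $Q$, which has prior probability $|Q|/\#\mathcal J$. By (5.4) and (5.5), the prior average of $\mathbb E_g(1-\phi_n)$ is at least
$$(1-\alpha)(1-1/\lambda)-o(1)-5Dz/\#\mathcal J .$$
The last term tends to zero by (5.3), because $z=(\log n)^{(1+2\omega)\gamma'}$. Letting $\lambda\uparrow1/\gamma$ completes the proof. □

**Proof of Theorem 2.2 (a).** We use the averaging argument of Castro (2014). Choose a smooth, compactly supported $g_o\in\mathcal F(\beta,1)$ taking the values $1,-1,1$ in this order. Let $\delta=\delta_n(\mathcal E,\beta,L)=Lh^\beta$. There are at least $\text{const}/h$ translates $g$ of $\delta g_o(\cdot/h)$ with disjoint supports in $I$, and all belong to the alternative.

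The Kullback–Leibler divergences $\mathbb E_0\sum_ig(X_i)^2/2$ add up to at most $n\delta^2\|g_o\|_{\mathbf R}^2/2$. So one of them is $O(n\delta^2h)=O(\mathcal E)$. Pinsker's inequality gives $\alpha\le\Pi_n\le\alpha+O(\mathcal E^{1/2})$. □

### 5.3 Upper bounds

**Proof of Proposition 3.4.** Step 1 uses $n\kappa a/(\gamma p)+o(n)$ observations. Since $\sum_hm_h=o(n)$, Steps 2–4 use at most $n'+o(n)$ observations per kernel. The total is eventually at most $n$.

A mean of $\lceil n/\log n\rceil$ fresh observations misses its expectation by more than $\tau$ with probability at most $n^{-1/2}$. Under $\mathcal H_o$, each verification therefore rejects with probability at most $(p+4)n^{-1/2}$.

Now let $(\beta,L)\in\Theta$, and let $g\in\mathcal F(\beta,L)$ with $\Delta(g)\ge\delta:=\delta_n(\gamma u^2,\beta,L)$. We consider one kernel with $\beta\in V$ and write $v=v(\beta)$, $b=b(\beta)$. All bounds below are uniform in $\beta$, $L$ and $g$.

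Let $h_*$ be the largest bandwidth not exceeding $(\delta/L)^{1/\beta}$, and put $r_*:=r_{h_*}$. By (2.1), for large $n$,
$$\theta\kappa u^2\le Nh_*\delta^2\|\psi_\beta\|_2^2\le4u^2 .$$
Consequently
$$r_*\le(\theta\kappa)^{-1/2}v\delta,\qquad Lh^\beta\le\delta\le(2/v)(h/h_*)^{1/2}r_h\quad\text{for }h\le h_* . \tag{5.7}$$

Take $S_*$ from Lemma 3.3 with $\epsilon:=\omega\min_Vv$. It lies in $T$ with probability at least $(a-3)/p$. From now on we condition on a value of $T$ containing $S_*$.

Without changing the law of the data, we may attach its own independent sequence of errors to every node of every cell. Then $W_{C,\nu}$ is defined for all $\nu\ge1$. For a cell $C$ of bandwidth $h$, put
$$B_C:=\#\{\nu\ge1:W_{C,\nu}>\omega r_h\},\qquad\text{so that}\qquad\mathbb E B_C\le\pi .$$
The errors attached to $C$ are not used before its first visit. Hence $B_C$ is independent of the event that $C$ is ever visited.

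*The search uses only bandwidths $h\le h_*$.* Let $\Omega$ be the event that

- $|\bar Y-g|\le\tau$ at all anchors, and
- every cell $C$ of bandwidth $h_*$ meeting $S_*$ has $B_C=0$ and, if it has a pilot estimate, $\xi_C\le\omega u$.

Then $\mathbb P(\Omega)\ge1-3\pi-o(1)$. On $\Omega$, Lemma 3.2, (3.1) and (3.3) show that $|\widehat g_{h_*}-g|\le b\delta+\omega r_*$ on $S_*$ at all times.

Suppose that some $f\in\mathcal H_o$ satisfied (3.4) for $S_*$ and $h_*$. By (5.7) and (3.2), on $S_*$ we would have
$$|f-g|\le b\delta+(1+4\omega)r_*\le\big(1-(1-\omega)v+(1-2\omega)v\big)\delta\le(1-\epsilon)\delta .$$
At the anchors we would have $|f-g|\le4\tau=o(\delta)$. This contradicts the choice of $S_*$. So on $\Omega$ the set $S_*$ is always a witness at $h_*$. The search then spends its whole budget, and only at bandwidths $h\le h_*$.

*Most of the budget goes to true violations.* Call $S$ *genuine* if no $f\in\mathcal H_o$ is within $2\tau$ of $g$ on $S$ and at the anchors. For a genuine set, Step 4 rejects with probability at least $1-(p+4)n^{-1/2}$.

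Since $2\tau\le\omega r_h$ for large $n$, on $\Omega$ a witness $S$ is genuine whenever $|\widehat g_h-g|\le(1+2\omega)r_h$ on $S$. Thus a round whose witness is not genuine visits a cell $C$ with current error greater than $(1+2\omega)r_h$. We charge the cost of this round, at most $3m_h$, to the pair $(C,\nu)$, where $\nu$ is the number of earlier visits to $C$. No pair is charged twice.

Consider first $\nu=0$. By (5.7), the bias bound $bLh^\beta$ is at most $\omega r_h$ for all but $O(1)$ bandwidths $h\le h_*$. When it is, Lemma 3.2 bounds the probability of a pilot error greater than $(1+2\omega)r_h$ by
$$(k+2)e^{-u^2/2}=(k+2)/\log n .$$
Charging all cells of one bandwidth would cost $O(m_h/h)=O(n/u^2)$. There are $O(\log n)$ bandwidths. So the expected total of these charges on $\Omega$ is at most
$$O(n/u^2)\Big(O(1)+O(\log n)\frac{k+2}{\log n}\Big)=o(n).$$

Now consider $\nu\ge1$. By (3.3) and (5.7), the first term in (3.1) is at most $r_h$ for $h\le h_*$. A charge therefore requires $W_{C,\nu}>\omega r_h$. By the independence noted above, the expected total of these charges on $\Omega$ is at most
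$$\sum_C3m_h\,\mathbb E\big[B_C1\{C\text{ visited}\}\big]\le3\pi\,\mathbb E\sum_Cm_h1\{C\text{ visited}\}\le3\pi\big(n'+o(n)\big). \tag{5.8}$$

On $\Omega$ the rounds cost at least $n'$ in total. Hence the probability that $\Omega$ occurs and the selected witness is not genuine is at most $3\pi+o(1)$. The conditional power is thus at least $1-6\pi-o(1)$. □

**Proof of Theorem 2.1 (b).** The alternative shrinks as $\gamma$ grows, so we may assume $\gamma\le1$. For $l\ge1$ put
$$\Theta_l:=\bigcup_{0\le k<l}[k+1/l,k+1]\times[1/l,l].$$
In Proposition 3.4, the ratio $(a-3)/p$ can be made arbitrarily close to $\gamma$, and then $\pi$ arbitrarily small. So there are integers $n_1<n_2<\cdots$ such that for $n\ge n_l$ some procedure has level $\alpha/l$ and power at least $\gamma-1/l$ on $\mathcal G_n(\mathcal E_n,\Theta_l)$.

Use this procedure for $n_l\le n<n_{l+1}$. If it does not reject, reject nevertheless with probability $\alpha-\alpha/l$. For $n<n_1$ put $\phi_n\equiv\alpha$. The resulting procedures have level $\alpha$. They have the asserted power, because each admissible $\Theta$ is contained in $\Theta_l$ for all large $l$. □

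**Proof of Theorem 2.2 (b).** Let $\delta=\delta_n(\mathcal E,\beta,L)=Lh^\beta$. Run the procedure with this single bandwidth and
$$T=I,\qquad p=4,\qquad\omega=1/4,\qquad r_h:=\delta/4,\qquad n'=n/3 .$$
Choose $\eta$ with $(1+\Lambda)\eta^\beta\le1/4$. Omit the equispaced sample, and start every cell with a visit. These initial visits cost $O(A/(\delta^2h))=O(An/\mathcal E)$. For given $A$ this is at most $n/3$ if $\mathcal E$ and $n$ are large.

Take $S_*$ from Lemma 3.3 with $\epsilon=1/4$. On $\Omega$, the error on $S_*$ is at most $5\delta/16$, and the radius in (3.4) is $7\delta/16$. So $S_*$ is always a witness. There are no charges with $\nu=0$, and the bound (5.8) becomes $3\pi(2n'+o(n))$. The power is therefore at least $1-9\pi-o(1)$, while the size tends to zero. Since $A$ is arbitrary, the assertion follows. □
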